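\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,geometry,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\sdp}{sdp}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Dimension Bounds for Projections of the \textsc{maxcut} Relaxation]
{Dimension Bounds for Oblivious Random Projections of the \textsc{maxcut} Relaxation with Arbitrary Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A random projection of the semidefinite relaxation of \textsc{maxcut} replaces the $n\times n$ Laplacian $L$ by the $k\times k$ matrix $PLP^\top$. We ask how small $k$ can be if $P$ has any distribution that does not depend on the graph, and any procedure may be used to estimate the value of the relaxation from $P$ and $PLP^\top$, with success probability $2/3$. For graphs with nonnegative real weights we find two regimes. Every fixed approximation ratio above $35/36$ requires $k=\Omega(n)$. For every fixed ratio strictly between $1/2$ and $2/3$, the optimal dimension is $\sqrt n$ up to logarithmic factors, and a sparse $0/1$ projector attains it. For maximum degree $\Delta$ above a constant, and a fixed ratio strictly between $35/36$ and $1$, the optimal dimension is $\sqrt n+\Delta$ up to logarithmic factors. At that dimension a near-optimal solution can also be recovered. For projectors with polynomially bounded integer entries, ratio $1-10^{-5}$ requires $k=\Omega(n/\log n)$ even on unweighted graphs with $O(n)$ edges.
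\end{abstract}

\maketitle

\section{Introduction}

Random projections shrink an optimization problem by multiplying its data by a random matrix with few rows. They have been used for linear programs \cite{VPL} and quadratic programs \cite{DLPV}. Much of their appeal is that the projector is \emph{oblivious}: it is drawn without looking at the instance.

For semidefinite programming (SDP), Bluhm and Stilck Fran\c{c}a \cite{BF} proposed to replace each data matrix $A$ by $PAP^\top$, where $P\in\R^{k\times n}$. Guedes-Ayala, Poirion, Schewe and Takeda \cite{GPST} developed this method for sparse projectors, with the relaxation of \textsc{maxcut} \cite{GW} as their main application. Their error bounds are additive and involve norms of the data and of optimal solutions. Their complexity estimates take $k=O(\log n)$, whereas their experiments take $k$ proportional to $n$. To improve on this work one could change the projector, or one could do something other than solve the projected SDP. We study how much can be gained by doing both. The projector may have any oblivious distribution, and an arbitrary \emph{decoder} receives $P$ and the projected Laplacian $PLP^\top$.

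Three lines of earlier work bear on this question. First, \cite[Theorem 5.1]{BF} shows that estimating the value of a general SDP within a small constant factor takes $\Omega(n^2)$ linear measurements. That proof uses the operator norm of an arbitrary matrix, and graphs behave differently: for polynomially bounded weights, a nearly linear number of unrestricted linear measurements approximates all cuts \cite{CKL} (see also \cite{LMW}). Second, Kapralov and Krachun \cite{KK} proved that a one-pass streaming algorithm needs $\Omega(n)$ bits to beat the trivial ratio $1/2$ by a constant. Since $PLP^\top$ has $k^2$ entries, bounds of this kind stop at about $k=\sqrt n$. Third, Dasarathy, Shah, Bhaskar and Nowak \cite{DSBN} recover a graph of maximum degree $\Delta$ exactly from a two-sided projection with $k=O(\sqrt{n\Delta}\log n)$.

In this paper we determine the optimal dimension, up to logarithmic factors, for every fixed approximation ratio in $(1/2,2/3)\cup(35/36,1)$. Graphs have nonnegative real weights, and the decoder must succeed with probability $2/3$. Our main lower bound is that any ratio above $35/36$ requires $k=\Omega(n)$, even though only the optimal value is requested. It applies to the value of the maximum cut as well. Thus measurements of the form $PLP^\top$ can be almost quadratically less efficient than unrestricted ones. For integer projectors with polynomially bounded entries and ratio $1-10^{-5}$, we obtain $k=\Omega(n/\log n)$ on sparse unweighted graphs.

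In the other direction, we construct a $0/1$ projector with $O(\log n)$ expected nonzeros per column. Write $\tilde O$ and $\tilde\Theta$ for bounds up to powers of $\log n$. With $k=\tilde O(\sqrt n)$ this projector gives any fixed ratio below $2/3$ on all graphs, and any fixed ratio below $1$ on unweighted graphs whose maximum degree is within a constant factor of the average. With $k=\tilde O(\sqrt n+\Delta)$ it gives a near-optimal solution for every graph of maximum degree $\Delta$. At $\Delta=\sqrt n$, for example, this lowers the exponent obtained from \cite{DSBN} from $3/4$ to $1/2$. These upper bounds concern the size of the projected data. Our decoder still solves an SDP of order $n$.

The lower bounds use hypercontractivity in the way introduced by Gavinsky et al.\ \cite{GKKRW}, which underlies the streaming and sketching bounds in \cite{KoK,KKP,KK}. The new step is a graph in which $\Omega(n)$ hidden signs affect the optimal value but enter the Laplacian only through a matrix of constant rank. Our $\Omega(\sqrt n)$ bound is a version of \cite{KK} for real-valued measurements and uses the same hard distribution, with added noise. The projector combines count-min hashing \cite{CM} with nested subsampling \cite{IW}. Its decoder draws on Nystr\"om approximation \cite{DM} and on subsampling of \textsc{maxcut} and its relaxation \cite{BHHS,BDV}.

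Section \ref{sec:model} sets out the model and two elementary facts. Section \ref{sec:prop} studies what a projected Laplacian hides and what it reveals. The main theorems are in Section \ref{sec:main}. Section \ref{sec:cost} discusses computational cost, and Section \ref{sec:end} lists what remains open.

\section{Projecting and Decoding the \textsc{maxcut} Relaxation}\label{sec:model}

A \emph{graph} on $[n]=\{1,\dots,n\}$ is a symmetric matrix $W=(w_{ij})$ with nonnegative real entries and zero diagonal. Put $d_i=\sum_jw_{ij}$, $d=\sum_id_i$ and $L=\Diag(d_i)-W$. The \emph{maximum degree} is the largest number of nonzero entries in a row of $W$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\be_i$ for the coordinate vectors.

Let $\mathcal E_n$ be the set of positive semidefinite $n\times n$ matrices with unit diagonal. For any symmetric $M$, define
\[
F_M(X)=\frac14\sum_{i,j}M_{ij}(1-X_{ij}),\qquad \sdp(M)=\max_{X\in\mathcal E_n}F_M(X).
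\]
Then $F_W(X)=\frac14\ip LX$, and $\sdp(W)$ is the value of the \textsc{maxcut} relaxation. Taking $X=I$ shows that $\sdp(W)\ge d/4$. In this normalisation, the projected problem of \cite{GPST} is
\begin{equation}\label{rp}
\max\Big\{\tfrac14\ip{PLP^\top}{Y}\ :\ (P^\top YP)_{ii}=1\text{ for all }i,\ Y\succeq0\Big\}.
\end{equation}

A \emph{scheme of dimension $k$} consists of a random matrix $P\in\R^{k\times n}$, whose distribution does not depend on $W$, and a measurable, possibly randomised, decoder. The decoder receives $PLP^\top$ and all the random choices that produced $P$. The scheme has \emph{ratio $\rho$} on a class of graphs if, for each $W$ in the class, its output lies in $[\rho\sdp(W),\sdp(W)]$ with probability at least $2/3$. Solving \eqref{rp} is one possible decoder. We denote by $k(n,\Delta,\rho)$ the least dimension of a scheme with ratio $\rho$ on the graphs of maximum degree at most $\Delta$. The choice $\Delta=n$ imposes no restriction.

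The entries of $P$ may be arbitrary real numbers. A single generic real row distinguishes all unweighted graphs, so a lower bound for that class has to limit the precision of $P$.

For a positive probability vector $\pi$, put $\Pi=\Diag(\pi)$ and $\|M\|_\pi=\|\Pi^{-1/2}M\Pi^{-1/2}\|$. This norm controls the objective.

\begin{proposition}\label{prop:norm}
If $M$ is symmetric and $X\in\mathcal E_n$, then $|F_M(X)|\le\frac12\|M\|_\pi$.
\end{proposition}
\begin{proof}
The matrix $\Pi^{1/2}X\Pi^{1/2}$ is positive semidefinite with trace one, so $|\ip MX|\le\|M\|_\pi$. Apply this to $X$ and to the all-ones matrix.
\end{proof}

The ratio $2/3$ comes from splitting a graph into two parts.

\begin{proposition}\label{prop:split}
For graphs $H$ and $M$,
\[
\tfrac23\big(\sdp(H)+\sdp(M)\big)\le\sdp(H+M)\le\sdp(H)+\sdp(M).
\]
\end{proposition}
\begin{proof}
The second inequality is immediate. Let $X$ and $Y$ be optimal for $H$ and $M$, and let $Z_{ij}=(X_{ij}+Y_{ij}+X_{ij}Y_{ij})/3$. By the Schur product theorem, $Z\in\mathcal E_n$. Moreover,
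\[
3(1-Z_{ij})-2(1-X_{ij})=(1+X_{ij})(1-Y_{ij})\ge0.
\]
Hence $F_H(Z)\ge\frac23\sdp(H)$. By symmetry, $F_M(Z)\ge\frac23\sdp(M)$.
\end{proof}

\section{Properties of Projected Laplacians}\label{sec:prop}

\subsection{Arbitrary projectors}\label{sec:hide}

We first show that a few linear measurements of a vector of signs cannot tell whether the signs come from a cut. We use three classical results.

\begin{itemize}
\item \emph{Hypercontractivity} \cite[Chapters 9 and 10]{OD}. Let $f:\{\pm1\}^m\to\R$ have Fourier coefficients $\hat f(S)$, and take norms in the uniform measure. For $\theta\in[0,1]$ and $r\ge2$,
\[
\sum_S\theta^{|S|}\hat f(S)^2\le\|f\|_{1+\theta}^2,\qquad \|f\|_r^2\le\sum_S(r-1)^{|S|}\hat f(S)^2.
\]
\item \emph{Cube slicing} \cite{Ball}. If $U$ is uniform on $[0,1]^m$ and $Q$ has $q$ orthonormal rows, then the density of $QU$ is at most $2^{q/2}$.
\item \emph{Grothendieck's inequality} \cite{Kri}. For a real matrix $M$ and vectors $u_i,v_j$ of norm at most one, $|\sum M_{ij}\ip{u_i}{v_j}|\le2\max|x^\top My|$, where the maximum is over sign vectors $x,y$.
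\end{itemize}
In particular, if $K\ge1$, $0\le f\le K$ and $\E f\le1$, then $\E f^{1+\theta}\le K^\theta$, and therefore
\begin{equation}\label{hyper}
\sum_S\theta^{|S|}\hat f(S)^2\le K^{2\theta}\qquad(0\le\theta\le1).
\end{equation}

Let $\sigma$ be uniform on $\{\pm1\}^m$, and let $Y$ be an observation generated from $\sigma$ and fresh randomness. Its posterior density is $f_Y(s)=2^m\,\Prob(\sigma=s\mid Y)$. We call $Y$ \emph{$(K,\beta)$-bounded} if $\max_sf_Y(s)\le K$ with probability at least $1-\beta$. To handle real measurements, we encode the signs by the noisy numbers
\begin{equation}\label{noise}
z_e=(1-\eta)\frac{1+\sigma_e}2+\eta U_e\qquad(e\in[m]),
\end{equation}
where $\eta\in(0,1)$ and the $U_e$ are independent and uniform on $[0,1]$.

\begin{lemma}\label{lem:post}
Let $\beta\in(0,1)$.
\begin{enumerate}
\item An observation that takes at most $\beta K$ values is $(K,\beta)$-bounded.
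\item An affine function of $z$ of rank at most $q$ is $\big((9\eta^{-1}\beta^{-2})^q,\beta\big)$-bounded.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), note that $f_y\le1/\Prob(Y=y)$. The values with $\Prob(Y=y)<1/K$ have total probability at most $\beta$.

For (2), we may assume that $Y=Qz$, where $Q$ has $q\ge1$ orthonormal rows. By cube slicing, the density of $Y$ given $\sigma$ is at most $(\sqrt2/\eta)^q$. Since $\E\|Y-\E Y\|^2\le q/4$, the vector $Y$ lies in a fixed ball of radius $\sqrt{q/(2\beta)}$ with probability at least $1-\beta/2$. This ball has volume at most $(\pi\ee/\beta)^{q/2}\le(3/\beta)^q$. Its points at which the density of $Y$ is below $\frac\beta2(\beta/3)^q$ therefore have probability at most $\beta/2$. At its other points, Bayes' rule gives $f_y\le\frac2\beta\big(3\sqrt2/(\eta\beta)\big)^q$.
\end{proof}

We attach the signs to a random list $\Gamma=(i_e,j_e)_{e\in[m]}$ of pairs from $[N]$, called \emph{links}. Under the \emph{null} distribution, $\sigma$ is uniform and independent of $\Gamma$. Under the \emph{planted} distribution, $\sigma=\sigma(x,\Gamma):=(x_{i_e}x_{j_e})_e$ for a random $x\in\{\pm1\}^N$ independent of $\Gamma$. We take $N$ divisible by four and use two models.

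\begin{itemize}
\item In the \emph{independent model}, all $2m$ endpoints are independent and uniform, and $x$ is uniform subject to $\sum_ix_i=0$.
\item In the \emph{matching model}, $\Gamma$ consists of $D$ independent lists $\Gamma_1,\dots,\Gamma_D$. Each is a uniformly random list of $N/4$ pairs with all entries distinct. Here $m=DN/4$, and $x$ is uniform.
\end{itemize}

\begin{lemma}\label{lem:disc}
There is an absolute constant $C_0$ with the following property. Fix $\eta\in(0,1)$ and let $m\ge C_0N/\eta^2$. Under the null distribution of either model, with probability $1-o(1)$ as $N\to\infty$,
\[
\Big|\sum_{e:\sigma_e=s}\ip{u_{i_e}}{v_{j_e}}-\frac m2\ip{\bar u}{\bar v}\Big|\le\eta m
\]
for both signs $s$ and all vectors $u_i,v_i$ of norm at most one. Here $\bar u$ and $\bar v$ are the averages over $[N]$.
\end{lemma}
\begin{proof}
First fix scalars $u_i,v_i\in\{\pm1\}$, and expose the $m$ signs and $2m$ endpoints one at a time. The Doob martingale of the sum has increments at most $4$. In the matching model this holds because exchanging two vertices within one matching changes at most two terms. By Azuma's inequality, the sum deviates from its mean by more than $\eta m/3$ with probability at most $2\exp(-\Omega(\eta^2m))$. Take a union bound over the $2\cdot4^N$ choices. Grothendieck's inequality then bounds the deviation by $2\eta m/3$ for all vectors. Finally, the mean is within $m/N$ of $\frac m2\ip{\bar u}{\bar v}$.
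\end{proof}

In the next lemma it is essential that the observation is made without knowledge of the links.

\begin{lemma}\label{lem:indep}
In the independent model, let $Y$ be generated from $\sigma$ by a rule that does not depend on $\Gamma$. Suppose that $Y$ is $(K,1/10)$-bounded and $\ln K\le N/100$. Then the null and planted laws of $(\Gamma,Y)$ are at total variation distance at most $1/4$.
\end{lemma}
\begin{proof}
The likelihood ratio at $(\Gamma,y)$ is $\Phi_y(\Gamma)=\E_xf_y(\sigma(x,\Gamma))$. For each balanced $x$, the vector $\sigma(x,\Gamma)$ is uniform, so $\E_\Gamma\Phi_y=1$. For balanced $x$ and $x'$, the pairs $(\sigma_e(x,\Gamma),\sigma_e(x',\Gamma))$ are independent pairs of uniform signs with correlation $\theta=\ip x{x'}^2/N^2$. If $\max f_y\le K$, then \eqref{hyper} gives
\[
\E_\Gamma\Phi_y^2=\E_{x,x'}\sum_S\theta^{|S|}\hat f_y(S)^2\le\E_{x,x'}\exp\big(\lambda\ip x{x'}^2\big),\qquad\lambda=\frac{2\ln K}{N^2}.
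\]
Given $x$, the inner product $\ip x{x'}$ is twice a sum of $N/2$ signs drawn without replacement from a balanced population. Hoeffding's comparison with independent sampling \cite[Theorem 4]{Hoe} gives $\E\exp(t\ip x{x'})\le\exp(t^2N)$. Substitute $t=\sqrt{2\lambda}\,g$ and average over a standard normal $g$. This yields
\[
\E_\Gamma\Phi_y^2\le(1-4\lambda N)^{-1/2}\le0.92^{-1/2}<1.05.
\]
The distance is therefore at most $\frac1{10}+\frac12\sqrt{0.05}<\frac14$.
\end{proof}

For matchings we can also allow each observation to depend on its own links.

\begin{lemma}\label{lem:match}
For each $D\ge2$ there is $c_D>0$ with the following property. In the matching model, let $Y_t$ be generated from $\Gamma_t$, its signs and fresh randomness, by the same rule for every $t$. Suppose that $Y_t$ is $(K,1/(200D))$-bounded for every fixed $\Gamma_t$, where $1000D\le K\le\ee^{c_DN}$. Then the null and planted laws of $(\Gamma_t,Y_t)_{t\le D}$ are at total variation distance at most $1/4$.
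\end{lemma}
\begin{proof}
Put $\omega_t=(\Gamma_t,Y_t)$. These variables are independent and identically distributed under the null distribution. Each has the same law under the planted distribution, because its links are disjoint. Below, $\omega=(\Gamma_1,Y_1)$, and expectations refer to the null distribution.

Let $f_\omega$ be the posterior density of the signs given $\omega$, replaced by zero if its maximum exceeds $K$. Put
\[
g_\omega(x)=f_\omega(\sigma(x,\Gamma_1)),\qquad\Phi=\E_x\prod_{t=1}^Dg_{\omega_t}(x).
\]
Then $\Phi$ equals the likelihood ratio when no replacement occurs, and is zero otherwise. Thus $\E\Phi\ge0.995$. Also,
\[
\E\Phi^2=\E_{x,x'}G_x(x')^D,\qquad\text{where }G_x(x')=\E_\omega\, g_\omega(x)g_\omega(x').
\]

Fix $x$ and write $G=G_x$. Then $G(x')=\E\,h_{\Gamma_1}(\sigma(x',\Gamma_1))$, where $h_{\Gamma_1}=\E[g_\omega(x)f_\omega\mid\Gamma_1]$. Since $\E[g_\omega(x)\mid\Gamma_1]\le1$, the function $h_{\Gamma_1}$ takes values in $[0,K]$ and has mean at most one. The same is true of $G$.

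A set contributes to the Fourier expansion of $h_{\Gamma_1}(\sigma(\cdot,\Gamma_1))$ only if it is a union of links. For $1\le l\le N/4$, a fixed set of size $2l$ is such a union with probability
\[
\binom{N/4}{l}\Big/\binom N{2l}\le(\ee l/N)^l.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{level}
\sum_{|V|=2l}\hat G(V)^2\le(\ee l/N)^l\;\E\sum_{|S|=l}\hat h_{\Gamma_1}(S)^2.
\end{equation}

Let $J=\lceil10D\ln K\rceil$. Split $G=G_0+G_1$, where $G_0$ is the part of degree at most $2J$. For $1\le l\le J$, inequality \eqref{hyper} with $\theta=l/J$ bounds \eqref{level} by $(\ee^2J/N)^l$. Hence, if $c_D$ is small enough, hypercontractivity gives
\[
\|G_0\|_D^D\le\Big(1+\sum_{l\ge1}(\ee^2D^2J/N)^l\Big)^{D/2}\le1.005.
\]
For the remaining levels, \eqref{level} and Parseval's identity give $\|G_1\|_2^2\le(\ee/4)^JK\le K^{1-3D}$. Since $0\le G\le K$, we have $G^D\le|G_0|^D+DK^{D-1}|G_1|$. It follows that $\E G^D\le1.005+DK^{-D/2}\le1.01$.

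Consequently $\E(\Phi-1)^2\le0.02$. As $\Phi$ is at most the likelihood ratio, the distance is at most $\E|1-\Phi|<1/4$.
\end{proof}

\subsection{A sparse projector}\label{sec:reveal}

Let $\ell=\lceil\log_2(4n)\rceil$. Let $\delta\ge1/n$ be smaller than a suitable absolute constant, and put $\Lambda=\ell\delta^{-8}$. For a sufficiently large absolute integer constant $C_1$, take integers
\begin{equation}\label{param}
R=C_1\ell,\qquad b\ge C_1\ell\Lambda\sqrt n/\delta.
\end{equation}
Draw independent uniform numbers $u_1,\dots,u_n\in[0,1]$ and independent uniformly random maps $h_1,\dots,h_{3R}:[n]\to[b]$. Put $S_a=\{i:u_i\le2^{-a}\}$, so that $S_0=[n]$. The rows of $P$ are the indicator vectors of the sets
\begin{equation}\label{proj}
S_a\cap h_r^{-1}(c),\qquad0\le a\le\ell,\quad r\in[3R],\quad c\in[b].
\end{equation}
Thus $k=O(b\ell^2)$, and each column has at most $6R$ nonzeros in expectation. The decoder knows $\one_B^\top L\one_{B'}$ for any two sets $B,B'$ in \eqref{proj}. If they are disjoint, this number is $-w(B,B')$, where $w(B,B')=\sum_{i\in B,j\in B'}w_{ij}$.

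We assume that $W\ne0$; the decoder reports the zero graph if $PLP^\top=0$. All implied constants in this subsection are absolute. The first step is to estimate the degrees.

\begin{lemma}\label{lem:deg}
Using only the rows with $a=0$ and $r>R$, the decoder can compute a number $V$ and a vector $\pi$ such that, with probability at least $0.99$,
\[
\textstyle\sum_i\pi_i=1,\qquad V\le5d,\qquad d_i\le V\pi_i,\qquad\dfrac1{4n}\le\pi_i\le\dfrac{d_i}d+\dfrac1n\quad\text{for all }i.
\]
\end{lemma}
\begin{proof}
Fix $i$ and $r\in[R]$. Let $B$ and $B'$ be the fibres of $h_{R+r}$ and $h_{2R+r}$ that contain $i$. Expanding the product gives
\[
\E|\one_B^\top L\one_{B'}-d_i|\le2d_i/b+2d/b^2.
\]
By \eqref{param} and Markov's inequality, the error is at most $(d_i+d/n)/10$ with probability at least $0.9$. With probability at least $0.99$, the median $\tilde d_i$ over $r$ satisfies this bound for every $i$. In that case $\tilde d=\sum_i\tilde d_i\in[0.8d,1.2d]$. The choices $V=4\tilde d$ and $\pi_i=2(\tilde d_i+\tilde d/n)/V$ then have the stated properties.
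\end{proof}

From now on we condition on this event, which is independent of the $u_i$ and of $h_1,\dots,h_R$. We also divide $W$ by $V$. Then
\begin{equation}\label{normal}
d_i\le\pi_i,\qquad\pi_i\ge1/(4n),\qquad\sdp(W)\ge1/20.
\end{equation}

The next step is to estimate single weights. The error becomes smaller when the endpoints belong to sparser samples.

\begin{lemma}\label{lem:entry}
With probability at least $0.99$, the following holds for all $a,a'$ and all distinct $i\in S_a$, $j\in S_{a'}$. With $p=2^{-a}$ and $q=2^{-a'}$, the decoder can compute $\hat w_{ij}$ such that
\begin{equation}\label{entry}
0\le\hat w_{ij}-w_{ij}\le40\,\frac{q\pi_i+p\pi_j}b+4000(\ell+1)^2\frac{pq}{b^2}.
\end{equation}
If the maximum degree is at most $b/20$, the first term on the right can be omitted.
\end{lemma}
\begin{proof}
For each $r\le R$ with $h_r(i)\ne h_r(j)$, let $B\subseteq S_a$ and $B'\subseteq S_{a'}$ be the sets in \eqref{proj} that contain $i$ and $j$. Let $\hat w_{ij}$ be the least of the resulting values $w(B,B')$. Each of them exceeds $w_{ij}$ by
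\begin{equation}\label{excess}
w(\{i\},B'\setminus\{j\})+w(B\setminus\{i\},\{j\})+w(B\setminus\{i\},B'\setminus\{j\}).
\end{equation}

Put $\tau=40q\pi_i/b$. With probability at least $0.994$ over the $u_i$, we have, for all $i,a,a'$,
\[
\sum_{j'\in S_{a'}}\min(1,w_{ij'}/\tau)\le\frac b{20},\qquad w(S_a,S_{a'})\le200(\ell+1)^2pq.
\]
Indeed, the first sum has mean at most $b/40$, so by Chernoff's inequality each such bound fails with probability at most $\ee^{-b/120}$. The second quantity has mean at most $pq$, since $W$ has zero diagonal, so Markov's inequality applies.

Fix such $u_i$, and condition on distinct values of $h_r(i)$ and $h_r(j)$. If the first term of \eqref{excess} exceeds $\tau$, then $\sum_{j'\in B'\setminus\{j\}}\min(1,w_{ij'}/\tau)\ge1$. This has probability at most $1/20$. The second term is handled in the same way. If the maximum degree is at most $b/20$, each of these two terms is nonzero with probability at most $1/20$. The third term has mean at most $w(S_a,S_{a'})/b^2$, so it exceeds the last term of \eqref{entry} with probability at most $1/20$.

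Each $r$ therefore succeeds with probability at least $1/2$, independently of the others. A union bound over $i,j,a,a'$ completes the proof.
\end{proof}

We now decompose the graph according to the size of $w_{ij}/(\pi_i\pi_j)$. For $\mu\ge\delta$, call a graph $M$ \emph{$\mu$-flat} if $M_{ij}\le\mu\pi_i\pi_j$ and $\sum_jM_{ij}\le\pi_i$ for all $i,j$. The truncation
\[
W^{\mu}_{ij}=\min(w_{ij},\mu\pi_i\pi_j)
\]
and the \emph{layer} $W^\mu-W^{\mu/2}$ are both $\mu$-flat. By \eqref{normal}, $W^\mu=W$ when $\mu\ge4n$.

Given $\mu$, let $p_j$ be the least number in $\{1,2^{-1},\dots,2^{-\ell}\}$ that is at least $\min(1,\Lambda\mu\pi_j)$. Then $p_j\le2\Lambda\mu\pi_j$. Say that $j$ is \emph{sampled} if $u_j\le p_j$, and put
\[
t_j=\one[u_j\le p_j]/p_j,\qquad T=\Diag(\sqrt{t_j}).
\]

The matrix Bernstein inequality \cite[Theorem 6.1.1]{Tro} states that independent centred symmetric matrices $Z_j$, of order at most $n$ and norm at most $\gamma$, satisfy
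\[
\E\Big\|\sum Z_j\Big\|\le\sqrt{2v\ln(2n)}+\frac\gamma3\ln(2n),\qquad v=\Big\|\sum\E Z_j^2\Big\|.
\]
Suppose that $N_j\succeq0$, $\|\sum N_j\|\le s$ and $\|N_j\|\le\tau\mu\pi_j$. For $Z_j=(t_j-1)N_j$, the terms with $p_j=1$ vanish. We may take $\gamma=\tau/\Lambda$, and we have $v\le s\tau/\Lambda$. Hence
\begin{equation}\label{bern}
\E\Big\|\sum_j(t_j-1)N_j\Big\|\le\delta^4\sqrt{2s\tau}+\frac{\delta^8\tau}3\le s+\delta^8\tau.
\end{equation}
The proof of the next lemma separates large and small eigenvalues as in \cite{BDDMR}, and uses decoupling as in \cite{RV}.

\begin{lemma}\label{lem:sample}
Let $M$ be a fixed $\mu$-flat graph and let $A=\Pi^{-1/2}M\Pi^{-1/2}$. Then $\|A\|\le1$. With probability $1-O(\delta)$, we have $\|AT\|\le2$, $\|TAT\|\le2$, and
\begin{gather*}
\|AT^2A-A^2\|=O(\delta),\qquad\|AT^2AT^2A-A^3\|=O(\delta),\\
\lambda_{\min}(TAT)\ge\lambda_{\min}(A)-2\delta.
\end{gather*}
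\end{lemma}
\begin{proof}
Flatness gives $|x^\top Ax|\le\sum_{i,j}M_{ij}x_i^2/\pi_i\le\|x\|^2$ and $\|A\be_j\|^2\le\mu\pi_j$. Write $A=U\Theta U^\top+B$, where the first term is the part of the spectral decomposition with eigenvalues larger than $\delta^2$ in absolute value. Then $\|B\|\le\delta^2$, and
\begin{equation}\label{cols}
\|U^\top\be_j\|^2\le\delta^{-4}\mu\pi_j,\qquad\|B\be_j\|^2\le\mu\pi_j,\qquad|(U\Theta U^\top)_{ij}|\le\delta^{-2}\mu\sqrt{\pi_i\pi_j}.
\end{equation}
For the last bound, use $|\lambda|\le\delta^{-2}\lambda^2$ for the retained eigenvalues, followed by Cauchy--Schwarz. In particular, $|B_{ij}|\le2\delta^{-2}\mu\sqrt{\pi_i\pi_j}$.

Applying \eqref{bern} to $N_j=U^\top\be_j\be_j^\top U$ and to $N_j=B\be_j\be_j^\top B$ gives
\[
\E\|U^\top T^2U-I\|\le2\delta^2,\qquad\E\|BT\|^2\le3\delta^4.
\]
Let $T'$ be an independent copy of $T$, and put $\tau'=\max_i\|T'B\be_i\|^2/(\mu\pi_i)$. Apply \eqref{bern} to the diagonal matrices with $(N_j)_{ii}=B_{ij}^2/(\mu\pi_i)$, taking $s=1$ and $\tau=4\delta^{-4}$. This gives $\E\tau'\le6$. Next, condition on $T'$ and apply \eqref{bern} to $N_i=T'B\be_i\be_i^\top BT'$. We obtain
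\[
\E\|TBT'\|^2\le2\E\|BT'\|^2+\delta^8\E\tau'\le12\delta^4.
\]

Let $E$ be a uniformly random diagonal $0/1$ matrix. The off-diagonal part of $TBT$ equals $4\E_E[ETBT(I-E)]$. For fixed $E$, the matrix in brackets has the law of $ETBT'(I-E)$. The off-diagonal part thus has expected norm at most $4\sqrt{12}\,\delta^2$.

The diagonal entries of $TBT$ are at most $\delta^2$ in absolute value. If $p_i=1$, this follows from $\|B\|\le\delta^2$. Otherwise $A_{ii}=0$ and \eqref{cols} give $|B_{ii}|/p_i\le\delta^{-2}/\Lambda$. Altogether, $\E\|TBT\|\le15\delta^2$.

Put $Q=TU$. By Markov's inequality, with probability $1-O(\delta)$ the matrices $Q^\top Q-I$, $BT$ and $TBT$ all have norm at most $\delta$. The conclusions now follow from
\[
AT=U\Theta Q^\top+BT,\qquad TAT=Q\Theta Q^\top+TBT.
\]
For the last conclusion, note that $-1\le\lambda_{\min}(A)\le0$, since $A$ has trace zero.
\end{proof}

Layers with large $\mu$ can be recovered on all $n$ vertices.

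\begin{lemma}\label{lem:layer}
Let $\mu\ge\delta$. Suppose that $\mu\ge\sqrt n$, or that the maximum degree is at most $b/20$. On the event of Lemma \ref{lem:entry}, and outside a further event of probability $O(\delta)$, the decoder can compute a symmetric $\hat M$ with
\[
\|\hat M-(W^\mu-W^{\mu/2})\|_\pi=O(\delta^{1/3}).
\]
\end{lemma}
\begin{proof}
For each sampled $j$ and each $i\ne j$, use \eqref{entry} with $p=1$ and $q=p_j$. Put $c_{ij}=\mu\pi_i\pi_j$. Then
\[
\frac{\hat w_{ij}-w_{ij}}{c_{ij}}=O\Big(\frac\Lambda b+\frac n{\mu b}\Big)+O\Big(\frac{\ell^2\Lambda n}{b^2}\Big),
\]
and the first term is absent under the degree assumption. In either case \eqref{param} makes this at most $\delta$.

Apply the $1$-Lipschitz map $w\mapsto\min(w,c_{ij})-\min(w,c_{ij}/2)$ to $\hat w_{ij}$. The result estimates the corresponding entry of the layer. Its error is zero if $w_{ij}\le c_{ij}/4$, and is at most $\delta c_{ij}\le4\delta W^\mu_{ij}$ otherwise.

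Put $A=\Pi^{-1/2}(W^\mu-W^{\mu/2})\Pi^{-1/2}$ and $\bar A=\Pi^{-1/2}W^\mu\Pi^{-1/2}$. The decoder now has a matrix $C$ with $|C-AT|\le4\delta\bar AT$ entrywise. Apply Lemma \ref{lem:sample} to both $A$ and $\bar A$. Entrywise domination gives $\|C-AT\|\le8\delta$ and $\|TC-TAT\|\le8\delta$. Therefore
\[
A_2=CC^\top\qquad\text{and}\qquad A_3=C(TC)C^\top
\]
are within $O(\delta)$ of $A^2$ and $A^3$. For $\tau>0$, the resolvent identity and $\|A^3(A^2+\tau I)^{-1}\|\le1$ give
\[
\|A_3(A_2+\tau I)^{-1}-A\|\le O(\delta/\tau)+\|A^3(A^2+\tau I)^{-1}-A\|\le O(\delta/\tau)+\sqrt\tau/2.
\]
Take $\tau=\delta^{2/3}$, symmetrise $A_3(A_2+\tau I)^{-1}$, and multiply on both sides by $\Pi^{1/2}$.
\end{proof}

For the part of the graph with small $\mu$, we recover only the optimal value.

\begin{lemma}\label{lem:dense}
Let $\mu\ge1$ and $b\ge C_1\ell\Lambda\mu/\delta$. On the event of Lemma \ref{lem:entry}, and outside a further event of probability $O(\delta)$, the decoder can estimate $\sdp(W^\mu)$ with additive error $O(\sqrt\delta)$.
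\end{lemma}
\begin{proof}
Put $M=W^\mu$ and $\tilde M=T^2MT^2$. We first record two concentration bounds. If $|c_i|\le2\pi_i$, then $\sum c_it_i$ has variance at most $4/(\Lambda\mu)$. If $K$ is symmetric and $|K_{ij}|\le M_{ij}$, then expanding in the variables $t_i-1$ shows that $\sum K_{ij}t_it_j$ has variance at most
\[
\frac4{\Lambda\mu}+2\sum_{i,j:\,p_i,p_j<1}\frac{M_{ij}^2}{p_ip_j}\le\frac6{\Lambda\mu}.
\]
Each fixed sum of either kind is thus within $\delta$ of its mean with probability $1-O(\delta)$. We use this for a bounded number of sums.

Let $X$ be optimal for $M$. Taking $K_{ij}=M_{ij}(1-X_{ij})/4$ gives $\sdp(\tilde M)\ge\sdp(M)-\delta$.

For the reverse inequality, SDP duality gives
\[
4\sdp(M)=\sum_{i,j}M_{ij}+\min\Big\{\sum_iy_i:M+\Diag(y)\succeq0\Big\}.
\]
Let $y$ attain the minimum. Feasibility and complementary slackness give $0\le y_i=-\sum_jM_{ij}X_{ij}\le\pi_i$. Put $\beta=\sqrt\delta$ and $Z=\Diag(y+\beta\pi)$. The diagonal matrix $G=(\beta\Pi Z^{-1})^{1/2}$ has entries in $[0,1]$, so $GMG$ is $\mu$-flat. Its normalised matrix is $A'=\beta Z^{-1/2}MZ^{-1/2}\succeq-\beta I$.

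Lemma \ref{lem:sample} gives $TA'T\succeq-\beta(1+2\beta)I$. Multiplying on both sides by $TZ^{1/2}$, we obtain
\[
\tilde M+(1+2\beta)T^2Z\succeq0.
\]
By weak duality and the concentration bounds,
\[
4\sdp(\tilde M)\le\sum_{i,j}M_{ij}t_it_j+(1+2\beta)\sum_it_i(y_i+\beta\pi_i)\le4\sdp(M)+O(\beta).
\]

It remains to estimate $\tilde M$. For sampled $i\ne j$, use \eqref{entry} with $p=p_i$ and $q=p_j$. The error is
\[
O\big(\Lambda\mu/b+\ell^2\Lambda^2\mu^2/b^2\big)\pi_i\pi_j\le\delta\pi_i\pi_j.
\]
Truncate each estimate at $\mu\pi_i\pi_j$ and multiply it by $t_it_j$. This approximates $\tilde M$ with total absolute error at most $\delta(\sum t_i\pi_i)^2=O(\delta)$. The decoder returns the SDP value of this approximation.
\end{proof}

\section{Lower and Upper Bounds on the Projected Dimension}\label{sec:main}

\subsection{Lower bounds}

The three proofs have the same outline. We construct null and planted distributions of graphs, independently of $P$. With probability $1-o(1)$, a planted graph has a cut of weight at least $s_1$, and a null graph satisfies $\sdp(W)\le s_0<\rho s_1$. A scheme of ratio $\rho$ then distinguishes the two distributions with advantage $1/3-o(1)$. This is impossible for large $N$ if, for every fixed $P$, the two laws of $PLP^\top$ are at total variation distance at most $1/4$. Because the planted solutions are cuts, all three theorems also hold for estimating the value of the maximum cut.

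\begin{theorem}[High Accuracy]\label{thm:linear}
For every $\rho\in(35/36,1]$ there are $c>0$ and $\Delta_0$ such that $k(n,\Delta,\rho)\ge c\Delta$ whenever $\Delta_0\le\Delta\le n$.
\end{theorem}
\begin{proof}
Fix a small $\eta>0$, depending on $\rho$. Use the independent model with $m=\lceil C_0/\eta^2\rceil N$. Choose $N$ as large as possible subject to $N+2m\le\Delta$, so that $N=\Omega_\rho(\Delta)$.

\emph{The graph.} It has the vertices $[N]$ and two auxiliary vertices $e^+,e^-$ for each $e\in[m]$. All other vertices are isolated. Take $z$ from \eqref{noise}, and put $z'_e=1-z_e$, $Z=\sum z_e$ and $Z'=\sum z'_e$. Add together the following weights.
\begin{enumerate}
\item Join each of $e^+,e^-$ to $i_e$ and to $j_e$, with weight $1/2$.
\item Join every two distinct auxiliary vertices $e^s,f^{s'}$, with weight $z_ez_f/Z$.
\item Join $e^+$ to $f^-$ for all $e,f$, with weight $2z'_ez'_f/Z'$.
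\end{enumerate}
Informally, when $\sigma_e=1$ the two auxiliary vertices are free to respond to the endpoints of their link. When $\sigma_e=-1$, the third family pulls them to opposite sides.

\emph{The projection.} Define
\[
u=\sum_ez_e(\be_{e^+}+\be_{e^-}),\qquad u_\pm=\sum_ez'_e\be_{e^\pm}.
\]
Then $u+u_++u_-$ is the indicator vector of the auxiliary vertices. Let $I_{\rm aux}$ be the corresponding diagonal matrix, and let $L_\Gamma$ be the Laplacian of the first family. The second family has Laplacian $2\Diag(u)-uu^\top/Z$, and the third has degree matrix $2\Diag(u_++u_-)$. Hence
\begin{equation}\label{lap}
L=L_\Gamma+2I_{\rm aux}-\frac{uu^\top}Z-\frac2{Z'}\big(u_+u_-^\top+u_-u_+^\top\big).
\end{equation}
For fixed $P$, the matrix $PLP^\top$ is therefore determined by $\Gamma$ and $Y=(Pu_+,Pu_-,Z)$. This $Y$ is an affine function of $z$ of rank at most $2k+1$, and the function does not depend on $\Gamma$. By Lemmas \ref{lem:post} and \ref{lem:indep}, the distance between the two laws is at most $1/4$ whenever
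\[
(2k+1)\ln(900/\eta)\le N/100.
\]
It remains to separate the optimal values.

\emph{The objective.} Assign unit vectors $v_i$ to $[N]$ and $y_e^\pm$ to $e^\pm$. Put
\[
s_e=\frac{v_{i_e}+v_{j_e}}2,\qquad p_e=-\frac{y_e^++y_e^-}2,\qquad q_e=\frac{y_e^+-y_e^-}2.
\]
Then $\|p_e\|^2+\|q_e\|^2=1$. By \eqref{lap}, the objective equals
\begin{equation}\label{obj}
2m+\sum_e\ip{p_e}{s_e}-\frac{\|\sum z_ep_e\|^2}Z-\frac{\|\sum z'_ep_e\|^2}{Z'}+\frac{\|\sum z'_eq_e\|^2}{Z'}.
\end{equation}
Each quotient has partial derivatives in $z$ of absolute value at most $3$. We may thus replace $z_e$ by $(1+\sigma_e)/2$, at a cost of at most $9\eta m$. A quotient with zero denominator is then read as zero.

\emph{The planted value.} Take the scalars $v_i=x_i$, $p_e=s_e$ and $q_e=1-|s_e|$. These define a cut. The $s_e$ are independent and equal $1,0,-1$ with probabilities $\frac14,\frac12,\frac14$, and $|s_e|=z_e$. So \eqref{obj} equals $3m-(\sum s_e)^2/Z$. With probability $1-o(1)$ this is $3m-o(m)$.

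\emph{The null value.} Let $\bar p=\frac1m\sum p_e$, $\bar v=\frac1N\sum v_i$ and $r_e=s_e-\bar v$. By convexity, the two subtracted quotients in \eqref{obj} sum to at least $m\|\bar p\|^2$. The last quotient is at most $\sum_{\sigma_e=-1}(1-\|p_e\|^2)$. We also have
\begin{gather*}
\ip{\bar p}{\bar v}-\|\bar p\|^2\le\tfrac14\|\bar v\|^2,\qquad
\ip{p_e}{r_e}\le\|r_e\|\le\tfrac13+\tfrac34\|r_e\|^2,\\
\ip{p_e}{r_e}+1-\|p_e\|^2\le1+\tfrac14\|r_e\|^2.
\end{gather*}
It follows that \eqref{obj} is at most
\begin{equation}\label{nullobj}
2m+\frac m4\|\bar v\|^2+\sum_{\sigma_e=1}\Big(\frac13+\frac34\|r_e\|^2\Big)+\sum_{\sigma_e=-1}\Big(1+\frac14\|r_e\|^2\Big).
\end{equation}
Now apply Lemma \ref{lem:disc} to constant vectors and to each term of
\[
\|r_e\|^2=\tfrac12+\tfrac12\ip{v_{i_e}}{v_{j_e}}-\ip{v_{i_e}}{\bar v}-\ip{\bar v}{v_{j_e}}+\|\bar v\|^2.
\]
With probability $1-o(1)$, each sign occurs at most $m/2+\eta m$ times, and for all choices of the vectors
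\[
\sum_{\sigma_e=s}\|r_e\|^2\le\frac m4(1-\|\bar v\|^2)+4\eta m\qquad(s=\pm1).
\]
The terms in $\|\bar v\|^2$ cancel in \eqref{nullobj}. What remains is at most
\[
\Big(2+\frac16+\frac12+\frac14+6\eta\Big)m=\Big(\frac{35}{12}+6\eta\Big)m.
\]

We may therefore take $s_1=(3-10\eta)m$ and $s_0=(\frac{35}{12}+15\eta)m$. Since $\rho>35/36$, we have $s_0<\rho s_1$ for small $\eta$.
\end{proof}

The preceding graphs are dense and weighted. For integer projectors, a sparse graph with four hubs has a similar effect.

\begin{theorem}[Unweighted Graphs]\label{thm:unweighted}
There is $c>0$ such that the following holds for all large $n$ and all $B\ge1$. Suppose that a scheme has ratio $1-10^{-5}$ on the simple unweighted graphs with $n$ vertices and at most $2n$ edges, and that its projector has integer entries in $[-B,B]$. Then $k\ge cn/\log(nB)$.
\end{theorem}
\begin{proof}
Use the independent model with a small absolute constant $\eta$ and $m=\lceil C_0/\eta^2\rceil N$. Start with the vertices $[N]$, the auxiliary vertices $e^\pm$, and four hubs $g_1,g_2,h_1,h_2$. For $t=1,2$, connect $g_t$ to $h_t$ by $100m$ paths of length three with new interior vertices. For each link $e$, add the following nine edges.
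\begin{itemize}
\item Join $i_e$ to $j_e$, and join each of $e^+,e^-$ to both $i_e$ and $j_e$.
\item If $\sigma_e=1$, join $e^+$ to $g_1,h_1$ and $e^-$ to $g_2,h_2$.
\item If $\sigma_e=-1$, join $e^+$ to $g_1,g_2$ and $e^-$ to $h_1,h_2$.
\end{itemize}
There are $N+402m+4$ vertices and $609m$ edges. Take $N$ as large as possible and pad with isolated vertices. Delete loops and repeated edges. This deletion depends only on $\Gamma$ and removes $O(1)$ edges in expectation, so we ignore it when computing values.

The degrees do not depend on $\sigma$. With $u=\sum_e\sigma_e(\be_{e^+}-\be_{e^-})$ and $a=\be_{h_1}-\be_{g_2}$, we have
\[
L=L'_\Gamma-\tfrac12(au^\top+ua^\top),
\]
where $L'_\Gamma$ depends only on $\Gamma$. So $PLP^\top$ is determined by $\Gamma$ and $Y=Pu$, and $Y$ takes at most $(4mB+1)^k$ values. If $k<cn/\log(nB)$ for a small enough $c$, Lemmas \ref{lem:post} and \ref{lem:indep} bound the distance by $1/4$.

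Assign unit vectors to the vertices, and denote the vector of a hub by its name. Put $t_e=\|v_{i_e}+v_{j_e}\|^2$, and let $f_e^\pm$ be the sum of the two hub vectors adjacent to $e^\pm$. After optimising the auxiliary vectors, link $e$ contributes $(9+\phi_e)/2$, where
\[
\phi_e=1-t_e/2+\|v_{i_e}+v_{j_e}+f_e^+\|+\|v_{i_e}+v_{j_e}+f_e^-\|.
\]
In the planted case, take $v_i=x_i$, $g_1=g_2=1$ and $h_1=h_2=-1$. All $600m$ path edges can be cut, and $\phi_e=4-\sigma_e$. With probability $1-o(1)$, this cut has weight $606.5m-o(m)$.

In the null case, put $\xi=\|g_1+h_1\|+\|g_2+h_2\|$. A path $g,y,y',h$ contributes
\[
3-\tfrac14\big(\|g+y\|^2+\|y+y'\|^2+\|y'+h\|^2\big)\le3-\tfrac1{12}\|g+h\|^2.
\]
Hence the paths contribute at most $600m-100m\xi^2/24$ in total. If $\sigma_e=1$, then $\|f_e^+\|+\|f_e^-\|=\xi$, and so
\[
\phi_e\le1-t_e/2+2\sqrt{t_e}+\xi\le8/3+t_e/10+\xi.
\]
If $\sigma_e=-1$, then $\|f_e^++f_e^-\|\le\xi$ and $\|f_e^+\|\le2$. The parallelogram law gives
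\[
\phi_e\le1-t_e/2+2\sqrt{t_e+4}+\xi\le51/10-t_e/10+\xi.
\]
By Lemma \ref{lem:disc}, with probability $1-o(1)$ both $\sum\sigma_e$ and $\sum\sigma_et_e$ are $O(\eta m)$, uniformly in the vectors. For small $\eta$, it follows that $\sum\phi_e\le(3.89+\xi)m$. Since $\xi-100\xi^2/12\le0.03$, the objective is at most $606.46m$. Finally, $606.46/606.5<1-10^{-5}$.
\end{proof}

The last lower bound applies to every nontrivial ratio.

\begin{theorem}[Nontrivial Accuracy]\label{thm:root}
For every $\rho\in(1/2,1]$ there are $c>0$ and $D$ such that $k(n,D,\rho)\ge c\sqrt n$ for all large $n$.
\end{theorem}
\begin{proof}
Fix a small $\eta$, depending on $\rho$. Use the matching model with $N=4\lfloor n/4\rfloor$ and a constant $D\ge\max(2,4C_0/\eta^2)$. For each link, add weight $1-z_e$ between $i_e$ and $j_e$. The maximum degree is at most $D$.

With probability $1-o(1)$, the planted cut has weight at least $(1/2-\eta)m$. In the null case, Lemma \ref{lem:disc} gives, with probability $1-o(1)$,
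\[
\sdp(W)\le\eta m+\max_v\sum_{\sigma_e=-1}\frac{1-\ip{v_{i_e}}{v_{j_e}}}2\le\Big(\frac14+2\eta\Big)m.
\]
The quotient of these two bounds is below $\rho$ when $\eta$ is small.

Let $L_t$ be the Laplacian contributed by $\Gamma_t$, and put $Y_t=PL_tP^\top$. Given $\Gamma_t$, this is an affine function of rank at most $k^2$ of the corresponding $z_e$. Apply Lemma \ref{lem:post} with $\beta=1/(200D)$. If $k<c\sqrt n$ for a small enough $c$, the hypotheses of Lemma \ref{lem:match} hold. Since $PLP^\top=\sum_tY_t$, the distance is at most $1/4$.
\end{proof}

\subsection{Upper bounds}

The projector of Section \ref{sec:reveal} matches Theorem \ref{thm:root} for ratios below $2/3$. For ratios between $35/36$ and $1$, it matches the larger of the bounds in Theorems \ref{thm:linear} and \ref{thm:root}. Both statements hold up to logarithmic factors.

\begin{theorem}[Approximate Optimality]\label{thm:upper}
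Let $\epsilon\in(0,1/2)$ and $\chi=\epsilon^{-27}\ell^{31}$. Each of the following is achieved, with probability at least $0.9$ for every graph in the stated class, by a $0/1$ projector with $O(\log n)$ expected nonzeros per column.
\begin{enumerate}
\item On graphs of maximum degree at most $\Delta$, dimension $O(\chi\sqrt n+\Delta\ell^2)$ suffices to compute a symmetric $\hat W$ with
\[
|F_{\hat W}(X)-F_W(X)|\le\tfrac\epsilon2\sdp(W)\qquad\text{for all }X\in\mathcal E_n.
\]
This gives ratio $1-\epsilon$, and also a feasible $X$ with $F_W(X)\ge(1-\epsilon)\sdp(W)$.
\item On all graphs, dimension $O(\chi\sqrt n)$ suffices for ratio $2/3-\epsilon$.
\item On unweighted graphs whose maximum degree is at most $\kappa$ times the average degree, dimension $O(\kappa^2\chi^2\sqrt n)$ suffices for ratio $1-\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\delta=(c_0\epsilon/\ell)^3$, where $c_0$ is a small absolute constant. If $\delta<1/n$, then $n=O(\chi)$ and we use $P=I$. Otherwise we use the projector \eqref{proj}. The least $b$ allowed by \eqref{param} gives $k=O(\chi\sqrt n)$.

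We work on the events of Lemmas \ref{lem:deg} and \ref{lem:entry}, in the normalisation \eqref{normal}. The decoder multiplies its estimates by $V$ at the end. We will apply Lemmas \ref{lem:layer} and \ref{lem:dense} a total of $O(\ell)$ times, so the failure probability is at most $0.02+O(\ell\delta)\le0.1$.

(1) Increase $b$ to $20\Delta$ if necessary. Apply Lemma \ref{lem:layer} to $\mu=2\delta,4\delta,\dots$, stopping at the first value that is at least $4n$. These $O(\ell)$ layers sum to $W-W^\delta$, and $\|W^\delta\|_\pi\le\delta$. The sum $\hat W$ of their estimates therefore satisfies
\[
\|\hat W-W\|_\pi=O(\ell\delta^{1/3})\le\epsilon/20.
\]
Proposition \ref{prop:norm} and \eqref{normal} give the stated bound. The decoder returns $\sdp(\hat W)/(1+\epsilon/2)$ and a maximiser of $F_{\hat W}$.

(2) Put $s(\mu)=\sdp(W^\mu)+\sdp(W-W^\mu)$. Suppose that $\mu\ge\sqrt n$ and $b\ge C_1\ell\Lambda\mu/\delta$. Lemma \ref{lem:dense} estimates the first term. Lemma \ref{lem:layer}, applied to $2\mu,4\mu,\dots$, and Proposition \ref{prop:norm} estimate the second. Together they give $\hat s(\mu)$ with $|\hat s(\mu)-s(\mu)|\le\epsilon/100$.

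Take $\mu=\sqrt n$ and return $\frac23(\hat s(\mu)-\epsilon/100)$. By Proposition \ref{prop:split} and \eqref{normal}, this has ratio $2/3-\epsilon$.

(3) All edges have the same weight, and Lemma \ref{lem:deg} gives $1/(4n)\le\pi_i\le2\kappa/n$. Hence the quotients $w_{ij}/(\pi_i\pi_j)$ on the edges differ by a factor of at most $64\kappa^2$. Put
\[
\mu_1=\sqrt n,\qquad\mu_2=64\kappa^2\sqrt n/\delta,\qquad b=\lceil C_1\ell\Lambda\mu_2/\delta\rceil.
\]
If some edge has quotient at most $\mu_1/\delta$, then $W^{\mu_2}=W$ and $s(\mu_2)=\sdp(W)$. Otherwise $W^{\mu_1}\le\delta W$ entrywise, and $s(\mu_1)\le(1+\delta)\sdp(W)$. Since always $s(\mu)\ge\sdp(W)$, the output
\[
\frac{\min(\hat s(\mu_1),\hat s(\mu_2))-\epsilon/100}{1+\delta}
\]
has ratio $1-\epsilon$.
\end{proof}

Combining Theorems \ref{thm:linear}, \ref{thm:root} and \ref{thm:upper}, together with the choice $P=I$, gives the optimal dimensions.

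\begin{corollary}\label{cor:main}
Fix $\rho\in(1/2,1)$. There is $\Delta_0$ such that, uniformly for $\Delta_0\le\Delta\le n$,
\[
k(n,\Delta,\rho)=
\begin{cases}
\tilde\Theta(\sqrt n)&\text{if }\rho<2/3\text{ or }\Delta\le\sqrt n,\\
\tilde\Theta(\sqrt n+\Delta)&\text{if }\rho>35/36.
\end{cases}
\]
If $\rho>35/36$, then also $k(n,n,\rho)=\Theta(n)$.
\end{corollary}

\section{Computational Complexity}\label{sec:cost}

The lower bounds hold for decoders of unlimited running time. The schemes of Theorem \ref{thm:upper} need much less. An edge $ij$ contributes $w_{ij}(P\be_i-P\be_j)(P\be_i-P\be_j)^\top$ to the projection, which takes $O(\log^2n)$ operations in expectation. Decoding takes polynomially many operations on real numbers, followed by at most four SDPs over $\mathcal E_n$. After a constant-factor change in $\epsilon$, it is enough to solve these SDPs to additive accuracy of order $\epsilon$.

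Unlike \eqref{rp}, these SDPs may have order $n$. We therefore claim a reduction in the size of the data, and make no claim of a faster solver. The powers of $\log n$ and $1/\epsilon$ in Theorem \ref{thm:upper} are large and have not been optimised. The results are asymptotic, and we report no experiments.

\section{Conclusion}\label{sec:end}

On graphs with nonnegative real weights, no oblivious projection to dimension $o(n)$ determines the value of the \textsc{maxcut} relaxation within a fixed ratio above $35/36$, however it is decoded. Dimension about $\sqrt n$ is enough for every fixed ratio below $2/3$, and is necessary for every fixed ratio above $1/2$. At high accuracy the optimal dimension is about $\sqrt n+\Delta$.

Two questions remain open. We do not know the optimal dimension on general graphs for ratios in $[2/3,35/36]$, or whether it changes abruptly at a single ratio. We also do not know whether the guarantees of Theorem \ref{thm:upper} can be reached by solving only SDPs of order $\tilde O(k)$.

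\end{document}
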